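# TRACKING A SLOW RANDOM WALK WITH UNKNOWN DRIFT: KALMAN ACCURACY FROM TWO MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $d$-dimensional random walk is observed in noise of known variance $\sigma^2$, and the variance $\gamma^2$ of its increments is unknown. Increments and noise are independent centered i.i.d. sequences with otherwise arbitrary laws. We construct an estimator whose mean square error at every time $t$ exceeds the steady-state error of the Kalman filter that knows $\gamma$ by at most $Cd\sigma^2/t$, for all $\gamma\le c\sigma$. The constants $c$ and $C$ are absolute, and the order of the remainder is optimal. Some restriction on $\gamma$ is necessary: in dimension one, no estimator obeys such a bound both at $\gamma=0$ and at a given $\gamma>\sigma/\sqrt2$. Under fourth moments, a variant obeys it for all $\gamma$, with $C$ depending only on the kurtosis.

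## 1. INTRODUCTION

A tracking algorithm must decide how fast to forget, and the right speed depends on how fast the target moves. The basic model for this question is

$$\theta_{t+1}=\theta_t+\gamma w_t,\qquad y_t=\theta_t+e_t,\tag{1}$$

where $(w_t)$ and $(e_t)$ are independent white noises in $\mathbb R^d$ with covariances $I$ and $\sigma^2I$. We know $\sigma>0$, but neither $\gamma\ge0$ nor $\theta_1$. The Kalman filter, which needs $\gamma$, has steady-state error $d\sigma^2P(\gamma^2/\sigma^2)$, where

$$P(q)=\sqrt{q+q^2/4}-q/2 .$$

Le Calvez, Delyon and Juditsky [8] select a moving average by comparing confidence regions, in the manner of [9] and [4]. They assume symmetric noises with Gaussian tails. With the best threshold, their bound is the mean square error of the best window multiplied by a factor logarithmic in the length of that window. Later adaptive methods for arbitrary drifts [1, 11] also lose constant or logarithmic factors.

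Bounds with leading constant one are known under strong assumptions on the noise.

- Kutoyants [7] gives an asymptotically efficient adaptive Kalman filter for a stable Gaussian autoregression whose increment variance stays away from zero.
- Tsiamis and Pappas [14] obtain polylogarithmic cumulative regret for Gaussian systems, with constants that depend on the system.
- Khodadadian [6] aggregates trackers in cumulative error, using bounded unbiased observations of the target.
- Bellec and Yang [2] have the result closest to ours in strength. They tune ordered linear smoothers at a total cost $C\sigma^2$, for Gaussian noise and for the error summed over the whole sample.

We prove a bound with leading constant one for the error at the current time. It has no logarithm, it is uniform down to $\gamma=0$, and for slow walks it needs no assumption on tails, symmetry or higher moments. This is so although $\gamma$ cannot be estimated at any uniform rate from two moments. A second bound covers all $\gamma$ under fourth moments, and hence every model treated in [8].

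We borrow the median of means from [13], smooth truncation from [3], and noise-corrected block contrasts from [5]. That a nonlinear modification of a linear rule can remove moment assumptions is known in regression; see [12].

## 2. LAG VS NOISE

All our estimators act coordinate by coordinate, and squared errors add. In constructions and proofs we therefore take $d=1$ and $\sigma=1$. We write $q=\gamma^2$ and $W_s=\gamma w_s$, and $W$ denotes a generic increment.

Consider a linear estimator $\sum_{i\ge0}p_iy_{t-i}$ with $\sum p_i=1$, and put $c_l=\sum_{i\ge l}p_i$. Its error is a noise term minus a lag term,

$$\sum_{i\ge0}p_ie_{t-i}-\sum_{l\ge1}c_lW_{t-l}.$$

The number $P=P(q)$ solves $P=(P+q)/(1+P+q)$, so $p_l^2+(q+P)c_{l+1}^2\ge Pc_l^2$. Summing over $l$ shows that the mean square error is at least $P(q)$. This applies to every moving average, and to the Kalman filter started from $y_1$.

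For $r>0$ let $\beta=P(r)$ and $\rho=1-\beta$. Then $\beta^2=r\rho$ and

$$P'(r)=\frac{\rho^2}{1-\rho^2},\qquad P(r)-rP'(r)=\frac{\beta}{2-\beta},\qquad P''(r)=-\frac1{4(r+r^2/4)^{3/2}}.\tag{2}$$

We always have $P(r)\le\min(1,\sqrt r)$. If $r\le1/2$, then $\rho\ge1/2$ and $P(r)\ge\sqrt{r/2}$.

Let $L_r$ be the linear estimator with weights $p_i=\beta\rho^i/(1-\rho^n)$, $0\le i<n$. Since $\rho^{-n}\ge1+n\beta$,

$$\sum p_i^2=\frac{\beta}{2-\beta}\,\frac{1+\rho^n}{1-\rho^n}\le\frac\beta{2-\beta}+\frac2n,\qquad 0\le c_l\le\rho^l.\tag{3}$$

Hence $Z_r=L_r-\theta_t$ satisfies

$$EZ_r^2\le P(r)+P'(r)(q-r)+2/n.\tag{4}$$

To learn about $q$ we use two contrasts on a block of $2m$ consecutive observations, $m\ge2$, relabelled $y_1,\dots,y_{2m}$:

$$D=\frac1m\sum_{i=1}^m(y_{m+i}-y_i),\qquad D'=\frac1m\sum_{i=1}^m(y_{2i}-y_{2i-1}).$$

Write $D=U+S$ and $D'=U'+S'$. The noise parts $U,U'$ have weights $\pm1/m$. The walk parts $S,S'$ give $W_l$, $1\le l<2m$, the weights

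$$\alpha_l=\min(l,2m-l)/m,\qquad \alpha_l'=1_{l\text{ odd}}/m\le\alpha_l .$$

Thus

$$ED^2\le\frac2m+qm,\qquad ED'^2=\frac{2+q}m,\qquad u:=\sum_l(\alpha_l^2-\alpha_l'^2)=\frac{2(m^2-1)}{3m}\in\Big[\frac m2,m\Big].\tag{5}$$

Finally, for $a>0$ we split the square as $x^2=G_a(x)+\Psi_a(x)$, where

$$G_a(x)=\frac{ax^2}{a+x^2},\qquad\Psi_a(x)=\frac{x^4}{a+x^2}.$$

Both functions increase with $|x|$. Moreover $G_a\le a$, $G_a$ increases with $a$, $\sqrt{G_a}$ is subadditive, $G_a^2\le a\Psi_a$, and $\Psi_a(2x)\le16\Psi_a(x)$.

## 3. THE ALGORITHM

The idea is as follows. Large increments spoil the estimate of $q$, but a nonlinear tracker follows them faster than the Kalman filter does. We pull a linear filter towards such a tracker when the two disagree, so that the gain pays for the error in $q$.

The algorithm has two absolute constants $A,\Lambda\ge2$, fixed in Section 4. Let $n=\lfloor t/3\rfloor$. If $n<34$, output $y_t$. Otherwise take three disjoint segments of $n$ consecutive observations, the third ending at $t$.

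Let $\mathcal M$ be the set of powers of two in $[2,n/17]$. At scale $m\in\mathcal M$, a segment contains $N=\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint blocks of length $2m$.

**Step 1: the scale.** Let $V_m$ be the average of $mG_{324/m}(D)$ over the blocks of the first segment. Let $\hat m$ be the largest $m\in\mathcal M$ such that $V_{m'}\le5$ for all $m'\in\mathcal M$ with $2<m'\le m$. The next steps use $m=\hat m$ and

$$a=\frac n{\Lambda m^2},\qquad b=\frac a\Lambda .$$

**Step 2: the variance.** Let $\hat q$ be the average of $X/u$ over the blocks of the second segment, where $X=G_a(D)-G_a(D')$.

**Step 3: a robust tracker.** For $g=m,m/2,\dots,1$, cut the last $17g$ observations into 17 consecutive groups of length $g$. Let $\mu_g$ be the median of the group means, and put

$$x_g=(m/g)^{2/3}m^{-1/2}.$$

Start from $\mu_m$ and project successively on $[\mu_g-x_g,\mu_g+x_g]$ for $g=m/2,\dots,1$. Call the result $M$. This is a robust relative of the rule in [8].

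**Step 4: the output.** If $\hat q>A/m^2$, set $\hat\theta_t=M$. Otherwise put $r=\max(\hat q,1/(2m^2))$ and

$$\hat\theta_t=(1-k)L_r+kM,\qquad k=\frac{16(L_r-M)^2}{b+16(L_r-M)^2}.\tag{6}$$

## 4. A BOUND FOR THE MEAN SQUARE ERROR

Our assumptions are the following:

- $(e_t)$ is i.i.d. and centered, with covariance $\sigma^2I$;
- $(w_t)$ is i.i.d. and centered, with covariance $I$;
- the two sequences are independent.

Remark: The coordinates of a noise vector may be dependent, and the laws are unknown to the algorithm. They may also be chosen differently for each horizon $t$.

**Theorem 1**

*There are absolute constants $A,\Lambda,c,C>0$ such that, under these assumptions, for all $t\ge1$, $d\ge1$, $\theta_1$ and $\gamma\ge0$,*

$$E\|\hat\theta_t-\theta_t\|_2^2\le d\Big(\sigma^2P(\gamma^2/\sigma^2)+\frac{C\sigma^2}t+C\gamma^2\,1_{\gamma>c\sigma}\Big).$$

The term $d\sigma^2/t$ cannot be reduced in order. Indeed $P(0)=0$, while the minimax error for a constant observed in Gaussian noise is $d\sigma^2/t$.

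Every linear estimator of Section 2 has error at least $d\sigma^2\max(P(\gamma^2/\sigma^2),1/t)$. So for $\gamma\le c\sigma$ our error is within a factor $1+C'/(1+t\gamma/\sigma)$ of the best of them, with $C'$ absolute. This includes the best window of [8].

**Proof:**

Let $R_m$ be the mean square error when Steps 2–4 are run at a fixed scale $m$. The variable $\hat m$, the variables $\hat q$, and the errors of the estimators $L_r$ and $M$ depend on three disjoint sets of noise variables. In particular,

$$E(\hat\theta_t-\theta_t)^2=\sum_{m\in\mathcal M}\Pr(\hat m=m)R_m.\tag{7}$$

We write $\Gamma=qm^2$ and $Y=M-\theta_t$. A scale $m\in\mathcal M$ is called *calm* if $m=2$ or $EV_m\le6$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute until stated otherwise.

We begin with two properties of truncated squares. The first says that they add almost like variances.

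**Lemma 1** *Let $X_i$ be finitely many independent centered variables, and $V=\sum EX_i^2$. For every $a>0$,*

$$\Big|EG_a\Big(\sum X_i\Big)-\sum EG_a(X_i)\Big|\le 3V^2/a .$$

*The same holds for $\Psi_a$.*

Write $G=G_a$. From $G_1(x)=1-\operatorname{Im}(x-\mathrm i)^{-1}$ we get $|G^{(4)}|\le24/a$. Consider

$$\Phi(x,s)=G(x+s)-G(x)-G(s)-xG'(s)-sG'(x)+xsG''(0).$$

This function and its gradient vanish on both axes, and $\partial_x^2\partial_s^2\Phi=G^{(4)}(x+s)$. Hence $|\Phi|\le6x^2s^2/a$. At independent centered arguments, the last three terms of $\Phi$ have mean zero. Adding the $X_i$ one at a time gives a total error of at most $(6/a)\sum_{i<j}EX_i^2EX_j^2\le3V^2/a$. The claim for $\Psi_a$ follows because variances add. ∎

The second property remains useful when the variance is much larger than the data suggest.

**Lemma 2** *Let $D$ be the contrast at scale $m$, let $a>0$, and let $T=\sum_{i=1}^\ell c_iW_i$ with $|c_i|\le1$. If $EG_a(D)\le a/54$ or $\ell\ge m$, then*

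$$EG_a(T)\le C\Big(\frac\ell m+\frac{\ell^2}{m^2}\Big)EG_a(D).$$

Divide all variables by $\sqrt a$, so that $a=1$, and put $\delta=EG_1(D)$. If $\delta>1/54$ and $\ell\ge m$, the claim follows from $G_1\le1$. Suppose then that $\delta\le1/54$.

Take three consecutive groups of $m$ observations. The third mean minus the first is a sum $D_1+D_2$ of two variables distributed as $D$. It gives weight one to $W_{m+1},\dots,W_{2m}$. Removing their sum $\Sigma$ leaves a variable $D_3$ that is again distributed as $D$. So $\Sigma=D_1+D_2-D_3$, and $EG_1(\Sigma)\le9\delta$.

Let $f$ be the characteristic function of $W$. For $|\omega|\le1$ we have $1-\cos\omega x\le3G_1(x)$, whence

$$\operatorname{Re}\big(f(\omega)^m\big)\ge1-27\delta\ge1/2 .$$

On $[-1,1]$ we can thus write $f=e^{-h_1+\mathrm ih_2}$, with $h_1\ge0$ and $h_2$ continuous and zero at the origin. By continuity $|mh_2|<\pi/2$. Therefore $mh_1\le C\delta$ and $(mh_2)^2\le C\delta$. It follows that, for $|\omega|\le1$,

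$$1-E\cos\omega T\le\sum_ih_1(c_i\omega)+\frac12\Big(\sum_ih_2(c_i\omega)\Big)^2\le C\delta\Big(\frac\ell m+\frac{\ell^2}{m^2}\Big).$$

We conclude with $G_1(x)\le C\int_0^1(1-\cos\omega x)\,d\omega$. ∎

These two lemmas control the robust tracker.

**Lemma 3** *(a) If $m_0\le m$ is calm and $\nu=m/m_0$, then*

$$EY^2\le C\Big(\frac{\nu^2(1+\Gamma^{1/4})}m+q\Big).$$

*(b) For every integer $j\ge0$ with $2^j\le m$,*

$$E\Psi_b(Y)\le C\Big(2^{-j}m\,E\Psi_b(W)+\frac{8^j+\Gamma^2}{m^2b}\Big).$$

Put $Y_g=\mu_g-\theta_t$, and say that level $g$ *fails* if $|Y_g|>x_g$. A level that does not fail leaves an error of at most $2x_g$, and its projection does not increase the previous error. Fix a level $g_0$. There are three cases.

- If no level $g\le g_0$ fails, then $|Y|\le2x_{g_0}$.
- If the smallest failing level is $g\in[2,g_0]$, then $|Y|\le2x_{g/2}\le4x_g$.
- If level 1 fails, then $|Y|\le2|Y_1|$.

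For $F(x)=x^2$ or $F=\Psi_b$, with sums running over powers of two, we get

$$EF(Y)\le C\Big(F(x_{g_0})+\sum_{2\le g\le g_0}F(x_g)\Pr(|Y_g|>x_g)+EF(Y_1)1_{|Y_1|>x_1}\Big).\tag{8}$$

We have $|Y_g|\le\xi_g+\zeta_g$. Here $\xi_g$ is the absolute value of the median of the 17 noise means, and $\zeta_g$ is the largest absolute lag term of the 17 group means. Each lag term combines at most $17g$ increments with weights in $[0,1]$. Also,

$$F(Y_g)1_{|Y_g|>x_g}\le F(2\xi_g)1_{2\xi_g>x_g}+F(2\zeta_g).\tag{9}$$

If $\xi_g>x$, nine of the noise means exceed $x$ in absolute value. So $\Pr(\xi_g>x)\le C(gx^2)^{-9}$. Since $gx_g^2=(m/g)^{1/3}$, for $p=2$ and $p=4$ we obtain

$$\sum_gE\xi_g^p1_{2\xi_g>x_g}\le Cm^{-p/2}\sum_g(m/g)^{2p/3-3}\le Cm^{-p/2}.\tag{10}$$

For (b), take $g_0=2^{-j}m$. Lemma 1 gives $E\Psi_b(\zeta_g)\le C(gE\Psi_b(W)+g^2q^2/b)$. Sum this over $g\le g_0$, and use (8)–(10) together with $\Psi_b(x)\le x^4/b$.

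For (a), take $g_0=m_0$. We claim that for $g\le m_0$,

$$\Pr(2\zeta_g>x_g)\le C\min(g/m_0,\ qg/x_g^2).$$

The second bound is Chebyshev's inequality. The first is trivial if $m_0=2$. Otherwise Lemma 2 applies at scale $m_0$ with truncation level $324/m_0$, and gives $EG_{324/m_0}(T)\le Cg/m_0^2$ for each lag term $T$. Since $x_g^2\ge1/m_0$, Markov's inequality proves the claim. Therefore

$$\sum_{g\le m_0}x_g^2\Pr(2\zeta_g>x_g)\le C\sum_g\min\Big(\frac{(m/g)^{1/3}}{m_0},\,qg\Big)\le C\,\frac{\nu^{3/4}\Gamma^{1/4}}m,$$

because the terms decrease geometrically on both sides of the point where the two expressions meet. Finally $x_{m_0}^2=\nu^{4/3}/m$ and $E\zeta_1^2\le Cq$, so (8)–(10) give (a). ∎

The next lemma is the reason for the combination (6). It replaces the squared error of the linear filter by a truncated square.

**Lemma 4** *The estimator (6) satisfies $(\hat\theta_t-\theta_t)^2\le G_b(Z_r)+160\,\Psi_b(Y)$.*

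By scaling take $b=1$. Put $Z=Z_r$, $z=Z^2$ and $y=Y^2$. By convexity the squared error is at most $z-k(z-y)$.

Suppose $|Y|\le|Z|/2$. Then $k\ge k_0:=4z/(1+4z)$, and

$$k_0z-\Psi_1(Z)=\frac{3z^2}{(1+4z)(1+z)}\ge\frac{3k_0^2}{16}.$$

So the squared error exceeds $G_1(Z)$ by at most $k_0y-3k_0^2/16\le\min(y,4y^2/3)\le3\Psi_1(Y)$.

Suppose $|Y|>|Z|/2$. The excess over $G_1(Z)$ is at most $\Psi_1(Z)+ky$. We have $\Psi_1(Z)\le16\Psi_1(Y)$, and $|Z-Y|\le3|Y|$ gives $ky\le144\Psi_1(Y)$. ∎

We deduce a rough bound, valid for every $q$.

**Lemma 5** *If $m_0\le m$ is calm and $\nu=m/m_0$, then*

$$R_m\le C_A\Big(\frac{\nu^2(1+\Gamma^{1/4})}m+q\Big),$$

*where $C_A$ depends on $A$ but not on $\Lambda$.*

By Lemma 4, the inequality $b\le a$, and independence,

$$R_m\le160\,EY^2+\Pr(\hat q\le A/m^2)\,\sup_rEG_a(Z_r),$$

where $r$ ranges over $[1/(2m^2),A/m^2]$. For these $r$ we have $1/(2m)\le\beta\le\sqrt A/m$.

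Put $\tau=EG_a(D)$, and let $K\ge1$ be an integer. Split $Z_r$ into the noise term, the lag due to the last $Km$ increments, and the remaining lag. Using Lemma 2 for the middle part and (3) for the other two,

$$EG_a(Z_r)\le C_A\big(1/m+K^2\tau+qme^{-K}\big).$$

Next, $EX\ge\tau-(2+q)/m$ and $EX^2\le a(\tau+(2+q)/m)$. The event $\hat q\le A/m^2$ forces the average of $X$ to be at most $A/m$. If $\tau\ge2(A+2+q)/m$, Chebyshev's inequality bounds its probability by $8a/(N\tau)\le32/(m\tau)$. So, whatever the value of $\tau$,

$$\tau\Pr(\hat q\le A/m^2)\le C_A(1+q)/m.$$

Choosing $K=\lceil\log(2+\Gamma/(1+q))\rceil$ gives

$$R_m\le160EY^2+C_A(1+q)K^2/m.$$

For $q\le1$ use $K^2\le C(1+\Gamma^{1/4})$, and for $q>1$ use $K^2\le Cm$. Lemma 3(a) completes the proof. ∎

We now fix $A$. For $q\le1/2$ we have $P(q)\ge\sqrt{q/2}$, and for $q>0$,

$$(1+\Gamma^{1/4})/m+q=\sqrt q\,\big(\Gamma^{-1/2}+\Gamma^{-1/4}+\sqrt q\big).$$

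By Lemmas 3(a) and 5 with $\nu=1$, we can choose $A\ge2$, then $B\ge A$, then $q_0\in(0,1/(4A)]$, so that for every calm $m$ and $q\le q_0$,

$$\Gamma\ge A/2\ \Rightarrow\ EY^2\le P(q)/2,\qquad\qquad\Gamma\ge B\ \Rightarrow\ R_m\le P(q).\tag{11}$$

These choices do not depend on $\Lambda$, and $q_0$ may still be decreased. From now on constants may depend on $A$ and $B$. The central case is the following.

**Lemma 6** *One can fix $\Lambda$ and $q_0$ so that $R_m\le P(q)+C\Lambda^2/n$ whenever $q\le q_0$, $m$ is calm and $1/2\le\Gamma\le B$.*

In this proof the constants do not depend on $\Lambda$. Put $\psi=E\Psi_b(W)$. We show that large increments cost at most $Cm\psi/\Lambda$ through Step 2, and save a fixed multiple of $m\psi$ in Step 4.

*The cost.* Define

$$\bar q=\frac1u\sum_lE\big[G_a(\alpha_lW)-G_a(\alpha_l'W)\big].$$

As a function of $x^2$, $G_a$ has derivative $(1+x^2/a)^{-2}$. Hence

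$$E\big[W^2(1+W^2/a)^{-2}\big]\le\bar q\le q.\tag{12}$$

Apply Lemma 1 to $D$ and to $D'$. The noise terms are the same in both and cancel, so by (5),

$$|E\hat q-\bar q|\le C/(m^3a)=C\Lambda/(nm).$$

As a function of $x^2$, $G_a$ is also increasing, subadditive and 1-Lipschitz. This gives

$$|X|\le G_a(S)+G_a(S')+2|SU|+2|S'U'|+|U^2-U'^2|.$$

The variables $U-U'$ and $U+U'$ involve disjoint sets of the $e_s$, so they are independent. Each of the last three terms therefore has second moment at most $C/m^2$. By Lemma 1 and $\Psi_a\le\Psi_b$,

$$EG_a(S)^2\le aE\Psi_a(S)\le2am\psi+C/m^2,$$

and likewise for $S'$. Since $\operatorname{Var}\hat q\le EX^2/(Nu^2)\le16EX^2/(nm)$, we obtain

$$m^3E(\hat q-\bar q)^2\le Cm\psi/\Lambda+C\Lambda^2/n.\tag{13}$$

*The saving.* Condition on $\hat q$, and suppose first that $\hat q\le A/m^2$. Then $r\le A/m^2\le2Aq\le1/2$, so $\rho\ge1/2$. On the interval $[1/(2m^2),\max(q,A/m^2)]$, formula (2) gives

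$$c_1m\le P'\le2m,\qquad|P''|\le m^3,\qquad\text{where } c_1=1/(8\sqrt B).\tag{14}$$

The intervals $(\rho^{2l},\rho^{2l-2}]$, $l\ge1$, partition $(0,1]$ and have lengths $\rho^{2l}/P'(r)$. For $y$ in the $l$-th interval, $\rho^{2l}\ge y/4$. Using $\log(1+x)\le x/\sqrt{1+x}$, we get

$$\sum_{l\ge1}G_b(\rho^lW)\le P'(r)\int_0^1\frac{W^2\,dy}{1+yW^2/(4b)}\le P'(r)\,\frac{W^2}{\sqrt{1+W^2/(4b)}}.$$

Let $v$ be the expectation of the last fraction. By (4), $EZ_r^2\le C/m$. Lemma 1, (2) and (3) now give

$$EG_b(Z_r)\le P(r)+P'(r)(v-r)+C\Lambda^2/n.\tag{15}$$

Compared with (4), $q$ has been replaced by the smaller number $v$. More precisely, for $\Lambda\ge60$,

$$q-v\ge\psi/8,\qquad v-\bar q\le4\psi/\sqrt\Lambda.\tag{16}$$

The first inequality follows from $1-(1+x)^{-1/2}\ge x/(2+2x)$. For the second, put $s=W^2/a$. By (12),

$$v-\bar q\le E\,W^2\big[(1+\Lambda s/4)^{-1/2}-(1+s)^{-2}\big].$$

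When $s\le1$ the bracket is nonpositive, since $(1+s)^4\le1+15s$. When $s>1$ it is at most $2/\sqrt\Lambda$, and $W^2\le2\Psi_b(W)$. This proves (16).

Let $\bar r=\max(\bar q,1/(2m^2))$. Then $\bar r\le q$ and $|r-\bar r|\le|\hat q-\bar q|$. Taylor's formula between $r$ and $\bar r$, the concavity of $P$, and (14) yield

$$\begin{aligned}P(r)+P'(r)(v-r)&\le P(q)-P'(q)(q-\bar r)-P'(r)(\bar r-v)+m^3(r-\bar r)^2\\&\le P(q)-c_1m(q-v)+2m(v-\bar q)_++m^3(\hat q-\bar q)^2.\end{aligned}$$

Combine this with (15), (16), Lemma 4 and Lemma 3(b). The conditional mean square error is at most

$$P(q)-\Big(\frac{c_1}8-\frac8{\sqrt\Lambda}-C2^{-j}\Big)m\psi+m^3(\hat q-\bar q)^2+\frac{C8^j\Lambda^2}n.$$

Put $c_2=c_1/16$. Fix $j$ so that $C2^{-j}\le c_2/2$, and require $8/\sqrt\Lambda\le c_2/2$. Since $m^2\ge1/(2q_0)$, decreasing $q_0$ ensures $2^j\le m$. The conditional mean square error is then at most

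$$P(q)-c_2m\psi+Cm^3(\hat q-\bar q)^2+C\Lambda^2/n.\tag{17}$$

The bound (17) also holds when $\hat q>A/m^2$, where the conditional error is $EY^2$. There are two cases.

- If $\Gamma\ge A/2$, use (11) and $c_2m\psi\le c_2mq\le c_2\sqrt{Bq}\le P(q)/2$.
- If $\Gamma<A/2$, then $\hat q-\bar q\ge1/m^2$. Lemma 3(a) gives $EY^2+c_2m\psi\le C/m\le Cm^3(\hat q-\bar q)^2$.

Taking the expectation of (17) and using (13),

$$R_m\le P(q)-(c_2-C/\Lambda)m\psi+C\Lambda^2/n.$$

We fix $\Lambda$ large enough that also $C/\Lambda\le c_2$. ∎

All parameters are now absolute constants, and it remains to average over $\hat m$ in (7). Let $\bar m$ be the largest element of $\mathcal M$ such that all scales up to $\bar m$ are calm. The terms averaged in $V_m$ are independent and lie in $[0,324]$, so Hoeffding's inequality gives

$$\Pr(|V_m-EV_m|\ge1)\le2e^{-cn/m}.$$

If $\hat m>\bar m$, then $V_{2\bar m}\le5$ although $EV_{2\bar m}>6$. Hence

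$$\Pr(\hat m>\bar m)\le2e^{-cn/\bar m}.\tag{18}$$

Suppose $q\le q_0$. We divide the scales into three classes.

*Scales $m\le\bar m$ with $\Gamma\ge1/2$.* Here $R_m\le P(q)+C/n$, by Lemma 6 and (11).

*Scales $m\le\bar m$ with $\Gamma<1/2$.* Lemma 5 gives $R_m\le C/m$. If $2m\in\mathcal M$, then $\hat m=m$ requires $V_{2m}>5$, whereas $EV_{2m}\le2+4\Gamma<4$ by (5). If $2m\notin\mathcal M$, then $n/m<34$. In both cases $\Pr(\hat m=m)\le Ce^{-cn/m}$. These scales contribute at most

$$C\sum_{m\in\mathcal M}m^{-1}e^{-cn/m}\le C/n.$$

*Scales $m>\bar m$.* Apply Lemma 5 with $m_0=\bar m$. We have

$$C_A\nu^2\Gamma^{1/4}/m\le\sqrt q/4+C_A^2\nu^4/m,$$

and $C_Aq\le\sqrt q/4$ after decreasing $q_0$ once more. Hence

$$R_m\le P(q)+C\nu^4/m\le P(q)+C(n/\bar m)^4/n.$$

By (18), these scales add at most $C/n$ to the excess over $P(q)$.

So the sum (7) is at most $P(q)+C/n$ when $q\le q_0$.

For $q>q_0$, Lemma 5 gives $R_m\le Cq\max(1,m/\bar m)^2$. By (18), the sum (7) is then at most $Cq$.

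Finally, if $n<34$, the error of $y_t$ is $1\le102/t$. This proves Theorem 1, with $c=\sqrt{q_0}$. ∎

## 5. FAST WALKS

The last term of Theorem 1 cannot be removed, because an outlier at time $t$ looks exactly like a jump at time $t$.

**Theorem 2**

*Let $d=1$, $t\ge2$ and $\theta_1=0$. For any estimator based on $y_1,\dots,y_t$, let $\mathcal R(\gamma)$ be the supremum of its mean square error over the noise laws allowed in Section 4. Then for every $\gamma>0$,*

$$\frac{\sqrt{\mathcal R(0)}}\sigma+\frac{\sqrt{\mathcal R(\gamma)}}\gamma\ge1.$$

**Proof:** Take $\sigma=1$ and $h$ large. Let $e_s$ equal $\pm h$ with probability $1/(2h^2)$ each, and zero otherwise. When $q>0$, let $W_s$ equal $\pm h$ with probability $q/(2h^2)$ each, and zero otherwise. Write $\pm k_\pm h$ for the values of the estimator at the two samples $(0,\dots,0,\pm h)$.

When $\gamma=0$, these samples arise from a single final outlier. When $\gamma>0$, they can arise from a single final jump. Hence, as $h\to\infty$,

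$$\mathcal R(0)\ge(1-o(1))\frac{k_+^2+k_-^2}2,\qquad\frac{\mathcal R(\gamma)}q\ge(1-o(1))\frac{(1-k_+)^2+(1-k_-)^2}2.$$

The triangle inequality in $\mathbb R^2$ gives the result. ∎

Thus any estimator with $\mathcal R(0)\to0$ as $t\to\infty$ has $\liminf\mathcal R(\gamma)\ge\gamma^2$. Now $\gamma^2$ exceeds $\sigma^2P(\gamma^2/\sigma^2)$ as soon as $\gamma>\sigma/\sqrt2$, and exceeds it by at least $\gamma^2/3$ when $\gamma\ge\sigma$.

Fourth moments remove this obstruction.

**Theorem 3**

*In addition to the assumptions of Section 4, suppose that each coordinate of $e_t/\sigma$ and of $w_t$ has fourth moment at most $\kappa$, where $\kappa\ge3$. There is an estimator $\tilde\theta_t$, using neither $\gamma$ nor $\kappa$, and an absolute constant $C$ such that for all $t$, $d$, $\theta_1$ and $\gamma\ge0$,*

$$E\|\tilde\theta_t-\theta_t\|_2^2\le d\sigma^2\Big(P(\gamma^2/\sigma^2)+\frac{C\kappa^2}t\Big).$$

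The tail conditions of [8] imply the moment condition with $\kappa=3$.

**Proof:** For $t<4$ use $y_t$. Otherwise let $\tilde q+2$ be the average of $(y_{2i}-y_{2i-1})^2$ over $1\le i\le\lfloor t/4\rfloor$. On the last $\lfloor t/2\rfloor$ observations, run the algorithm of Section 3 if $\tilde q\le q_0/2$, and the filter $L_{\tilde q}$ otherwise. Project the result on $[y_t-\sqrt t,y_t+\sqrt t]$ to obtain $\tilde\theta_t$.

Condition on $\tilde q$, which is independent of the noise variables in the last part of the sample. The projection adds at most $4Ee_t^21_{e_t^2>t}\le4\kappa/t$ to the mean square error. It also bounds that error by $2t+2$.

The differences $y_{2i}-y_{2i-1}$ are independent, with variance $2+q$ and fourth moment at most $\kappa(2+q)^2$. So

$$E(\tilde q-q)^2\le C\kappa(1+q)^2/t.\tag{19}$$

Let $\mathcal B$ be the event $\{\tilde q\le q/2\}$ if $q>q_0$, and the empty event otherwise. Maurer's inequality [10] states that for independent nonnegative $X_i$ and $s>0$,

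$$\Pr\Big(\sum(EX_i-X_i)\ge s\Big)\le\exp\Big(-\frac{s^2}{2\sum EX_i^2}\Big).$$

It gives $\Pr(\mathcal B)\le e^{-ct/\kappa}$. So $\mathcal B$ contributes at most $4te^{-ct/\kappa}\le C\kappa^2/t$.

Outside $\mathcal B$, the algorithm of Section 3 is used only if $q\le q_0$, and then Theorem 1 applies. The linear filter is used only with $r=\tilde q>\max(q_0,q)/2$, and then

$$P(r)+P'(r)(q-r)-P(q)\le C(r-q)^2/(1+q)^2.$$

For $q\ge q_0/4$, this follows from Taylor's formula and $|P''(x)|\le2/x^3$. For $q<q_0/4$, the left side is at most 1 and $r-q\ge q_0/4$. Now (4) and (19) finish the proof. ∎

## 6. CONCLUSION

For i.i.d. noises, a known observation variance and $\gamma\le c\sigma$, two moments suffice to reach the steady-state Kalman error without knowing $\gamma$, up to a remainder of the optimal order $d\sigma^2/t$. In dimension one this cannot be extended to any range of $\gamma$ that goes beyond $\sigma/\sqrt2$. Under fourth moments it holds for every $\gamma$.

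We have not evaluated the absolute constants, and the values produced by the proof are not meant for practical tuning. The exact ratio $\gamma/\sigma$ at which two moments cease to suffice remains open.

## 7. REFERENCES

[1] D. Baby, Y.-X. Wang, "Online Forecasting of Total-Variation-bounded Sequences", NeurIPS, 2019.

[2] P. C. Bellec, D. Yang, "The Cost-free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers", arXiv:1905.12517, 2019.

[3] O. Catoni, "Challenging the Empirical Mean and Empirical Variance: A Deviation Study", Ann. Inst. H. Poincaré Probab. Statist., vol. 48, 2012.

[4] A. Goldenshluger, A. Nemirovski, "On Spatially Adaptive Estimation of Nonparametric Regression", Mathematical Methods of Statistics, vol. 6, 1997.

[5] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, M. Vetter, "Microstructure Noise in the Continuous Case: The Pre-averaging Approach", Stochastic Processes and their Applications, vol. 119, 2009.

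[6] S. Khodadadian, "Stochastic Tracking of Drifting Affine Fixed Points", arXiv:2610.25699, 2026.

[7] Yu. A. Kutoyants, "Hidden AR Process and Adaptive Kalman Filter", arXiv:2304.09531, 2023.

[8] J. L. Le Calvez, B. Delyon, A. Juditsky, "An Algorithm for Tracking a Random Walk with Unknown Drift".

[9] O. V. Lepski, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory of Probability and its Applications, vol. 35, 1990.

[10] A. Maurer, "A Bound on the Deviation Probability for Sums of Non-negative Random Variables", J. Inequalities in Pure and Applied Mathematics, vol. 4, 2003.

[11] A. Mazzetto, E. Upfal, "An Adaptive Algorithm for Learning with Unknown Distribution Drift", NeurIPS, 2023.

[12] J. Mourtada, T. Vaškevičius, N. Zhivotovskiy, "Distribution-free Robust Linear Regression", Mathematical Statistics and Learning, vol. 4, 2021.

[13] A. S. Nemirovsky, D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.

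[14] A. Tsiamis, G. J. Pappas, "Online Learning of the Kalman Filter with Logarithmic Regret", arXiv:2002.05141, 2020.
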